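# Minimax rates and efficient inference for bivariate interval-censored data without separated inspection times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two interval-censored event times that are independent of the inspection times and have a joint density bounded above and away from zero. We estimate their distribution by correcting a spline-based maximum likelihood estimator with one penalized scoring step and then projecting on a sieve. Suppose that each event is inspected twice, that the inspection density is comparable to $(x_1x_2)^{-\gamma}$, where $x_1,x_2$ are the gaps between the inspections, and that the distribution functions have Hölder smoothness $s\ge2$. We show that the minimax $L_2$ rate is $n^{-s/(2s+2)}$ for $\gamma<0$, $(n\log^2n)^{-s/(2s+2)}$ for $\gamma=0$, and $n^{-s/(2s+2-2\gamma)}$ for $0<\gamma<1$. The estimator attains these rates without knowing $s$ or $\gamma$, provided the spline order is at least $s$. Wu, Zhang and Zhou (2022) obtained the first rate for gaps bounded away from zero. We also show, for any inspection law and without smoothness, that the corrected estimator is efficient for every square-integrable linear functional with a finite information bound. When the inspections cover the observation window, this gives efficient inference for the association functional of Wu, Zhang and Zhou without their condition $s>3$ or their separation condition.

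*Key words and phrases:* Adaptive estimation, association test, interval censoring, minimax rate, semiparametric efficiency, sieve estimation.

## 1. Introduction

An event time is interval censored when it can only be located between two inspections. The theory for such data depends on whether consecutive inspections are *separated*, meaning that their distance is bounded away from zero. Without separation the likelihood contains arbitrarily small cell probabilities, which complicate the analysis but also carry additional information. For a single event time, Geskus and Groeneboom (1999) proved efficiency of smooth functionals of the nonparametric maximum likelihood estimator (NPMLE) in the non-separated case, through a regularity analysis of an integral equation. Birgé (1999) constructed an estimator that gains a logarithmic factor from close inspections; see also Groeneboom and Ketelaars (2011). Polyanskiy and Wu (2019) described the minimax rates of univariate linear functionals by moduli of continuity, for a known inspection law.

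Less is known for two event times. Yu, Yu and Wong (2006) proved consistency of the NPMLE, and Deng and Fang (2009) obtained the Hellinger rate $n^{-3/10}$, up to a logarithmic factor, for two inspections per event. For bivariate current status data with densities bounded above and below, Gao and Wellner (2013) obtained the rate $n^{-1/3}\log n$. Wu and Zhang (2012) and Groeneboom (2013) studied spline and local averaging estimators for current status data.

The closest work is Wu, Zhang and Zhou (2022), hereafter WZZ. They assume two separated inspections per event, with a continuous positive four-dimensional density. For distribution functions of smoothness $s$, they show that a spline sieve NPMLE converges at the rate $n^{-s/(2s+2)}$. For $s>3$ they show that an association functional of this estimator is asymptotically normal and efficient. Their assumptions exclude inspections that are order statistics of uniform times, a varying number of visits, and studies in which both events are assessed at the same visits.

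In this paper we improve both results, assuming that the event times have a density bounded above and below. First, we determine the minimax rate when the gap density follows a power law, and attain it adaptively. When close inspections are common, this rate is faster than that of WZZ by a logarithmic or polynomial factor. Second, we obtain efficient estimators with no smoothness assumption and no assumption on the inspection law beyond finiteness of the information bound, which is necessary. Our results concern a corrected estimator. We do not claim them for the uncorrected sieve NPMLE.

The correction builds on minimax linear estimation (Donoho, 1994). Hirshberg and Wager (2021) used this method to estimate functionals of a regression function efficiently without smoothness of the Riesz representer, and Hirshberg, Maleki and Zubizarreta (2019) studied ridge penalties of order $1/n$ for a similar purpose. We borrow their idea of comparing the optimal weights with oracle weights. In our problem each subject gives information about integrals over several rectangles of arbitrary size, and the weights must reflect the probabilities of these rectangles. Moreover, the initial density estimate need not be consistent, so the weights alone must remove its bias.

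Section 2 defines the estimator and the association test. Section 3 states the theorems, Section 4 describes the computation, and Section 5 discusses extensions and limitations. All proofs are in the supplementary material at the end of the paper.

## 2. Method

### 2.1 A Corrected Spline-based Estimator of the Distribution Functions

Rescale the time axes so that all inspections lie in the window $[0,1]$. Replace an event time $T_j\le0$ by an independent uniform variable on $[-1,0]$, and an event time $T_j>1$ by an independent uniform variable on $(1,2]$. This changes neither the data nor the distribution functions on the window. Let $f$ be the density of the resulting pair $T=(T_1,T_2)$ on $\Omega=[-1,2]^2$.

Let $Z=(Z_1,Z_2)$, where $Z_j\subset[0,1]$ is the finite set of inspection times for $T_j$. Throughout, $Z$ is independent of $T$ and its law is unknown. The inspections divide $\Omega$ into a collection $\mathcal R(Z)$ of $\nu(Z)$ rectangles, called cells. We observe $n\ge10$ independent copies of $X=(Z,R)$, where $R$ is the cell containing $T$.

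Let $H=L_2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $w[R]=\int_Rw$, and let $|R|$ be the area of $R$. Let $\mu_1$ be Lebesgue measure on $[0,1]$ plus a unit mass at $2$, and put $\mu=\mu_1\otimes\mu_1$. For $w\in H$ define
$$\theta_w(x)=\int_\Omega 1\{t_1\le x_1,\ t_2\le x_2\}\,w(t)\,dt,$$
regarded as an element of $L_2(\mu)$. The target $\theta_0=\theta_f$ consists of the joint distribution function on $[0,1]^2$, the two marginal distribution functions $\theta_0(\cdot,2)$ and $\theta_0(2,\cdot)$, and the total mass. The loss is $d(\theta,\theta')=\|\theta-\theta'\|_\mu$.

Choose $m\in\{\lceil\sqrt n\rceil,\lceil\sqrt n\rceil+1\}$ so that $n-m=2N$ is even. Use the first $m$ subjects as a pilot sample, and split the rest into blocks $\mathcal I_1,\mathcal I_2$ of size $N$.

**Step 1: pilot.** Put $L_m=9+\log m$. Let $(g,\hat L)$ maximize
$$\frac1m\sum_{i=1}^m1\{\nu(Z_i)\le L_m\}\log h[R_i]-m^{-1/4}\Lambda \tag{2.1}$$
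over $\Lambda\in[9,L_m]$ and densities $h$ with $1/\Lambda\le h\le\Lambda$. Averaging $h$ over the rectangles of the grid formed by all pilot inspections preserves the criterion and the constraints. Hence the maximum is attained, and we take $g$ constant on these rectangles. Its distribution function is a bilinear spline.

**Step 2: correction.** Define positive semidefinite operators on $H$ by
$$P_iw=\sum_{R\in\mathcal R(Z_i)}\frac{w[R]}{g[R]}1_R,\qquad B_b=\mathrm{Id}+\sum_{i\in\mathcal I_b}P_i\quad(b=1,2),$$
and put
$$\tilde f_b=g+B_b^{-1}\sum_{i\in\mathcal I_b}\Big(\frac{1_{R_i}}{g[R_i]}-1\Big),\qquad \tilde f=\frac{\tilde f_1+\tilde f_2}{2}. \tag{2.2}$$
This is one Fisher scoring step for $\sum_i(\log h[R_i]-\int h)$, with a ridge penalty that does not grow with $N$. Write $\tilde\theta_b=\theta_{\tilde f_b}$.

**Step 3: projection.** Fix a spline order $l\ge2$. Let $\mathcal S_K\subset L_2(\mu_1)$ consist of the functions that are splines of order $l$ on $K$ equal subintervals of $[0,1]$, with an arbitrary value at $2$. Let
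$$e_{-1}=1_{\{2\}},\qquad e_0=1_{[0,1]},\qquad e_k(x)=\sqrt2\cos(\pi kx)1_{[0,1]}(x)\quad(k\ge1).$$
With $\bar k=\max(k,1)$, put $\mathcal C_K=\mathrm{span}\{e_j\otimes e_k:\bar j\bar k\le K\}$. The candidate spaces are $\mathcal S_K\otimes\mathcal S_K$ and $\mathcal C_K$ for $K=1,2,4,\dots$ not exceeding $n$. The spaces $\mathcal C_K$ serve the case of low smoothness.

Let $\Pi_{\mathcal M}$ denote orthogonal projection in $L_2(\mu)$. Let $\mathcal M_b$ minimize $d(\Pi_{\mathcal M}\tilde\theta_b,\tilde\theta_{3-b})$ over the candidates. The estimator is
$$\hat\theta_n=\tfrac12\big(\Pi_{\mathcal M_1}\tilde\theta_1+\Pi_{\mathcal M_2}\tilde\theta_2\big).$$

### 2.2 A Nonparametric Association Test

The association functional of WZZ is
$$\rho(\theta)=\int_0^1\!\!\int_0^1\{\theta(x_1,x_2)-\theta(x_1,2)\theta(2,x_2)\}\,dx_1dx_2 .$$
It vanishes at $\theta_0$ when $T_1$ and $T_2$ are independent. Put
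$$a(t)=\int_0^11\{t\le x\}\,dx,\qquad \varphi_1=a\otimes1,\qquad\varphi_2=1\otimes a,\qquad\varphi_3=a\otimes a,$$
and let $\beta_j=\langle\varphi_j,f\rangle$ and $\hat\beta_j=\langle\varphi_j,\tilde f\rangle$. Every candidate space contains $e_0\otimes e_{-1}$, $e_{-1}\otimes e_0$ and $e_0\otimes e_0$, so Step 3 preserves the inner products with these functions. Therefore
$$\rho(\theta_0)=\beta_3-\beta_1\beta_2,\qquad\rho(\hat\theta_n)=\hat\beta_3-\hat\beta_1\hat\beta_2. \tag{2.3}$$

Let $\varphi_\rho=\varphi_3-\beta_2\varphi_1-\beta_1\varphi_2$, and define $\hat\varphi_\rho$ by replacing $\beta_j$ with $\hat\beta_j$. For $\varphi\in H$ put
$$\hat\sigma^2(\varphi)=\frac N2\big\langle\varphi^\circ,(B_1^{-1}+B_2^{-1})\varphi^\circ\big\rangle,\qquad\varphi^\circ=\varphi-\langle\varphi,\tilde f\rangle .$$
The test statistic is $W_n=\sqrt n\,\rho(\hat\theta_n)/\hat\sigma(\hat\varphi_\rho)$. It requires no resampling.

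## 3. Asymptotic Theorems

Each result uses only the conditions named in it. The letter $c$ denotes positive constants that depend only on $l$ and the quantities fixed in those conditions.

**Regularity Conditions:**

**A1.** $1/L\le f\le L$ on $\Omega$, for some unknown $L<\infty$.

**A2.** There is a possibly randomized rule selecting $C_1\in Z_1$ and $C_2\in Z_2$, when both sets are nonempty, such that $\Pr\{(C_1,C_2)\in A\}\ge c_0|A|$ for all Borel $A\subset[0,1]^2$ and some $c_0>0$.

**A3.** The joint distribution function on $[0,1]^2$ and both marginal distribution functions on $[0,1]$ have Hölder norm of order $s$ at most $M$. Here $s=p+r\le l$, with integer $p\ge0$ and $0<r\le1$. The norm bounds the derivatives up to order $p$ and the $r$-Hölder constants of those of order $p$.

**A4.** $Z_j=\{U_j,V_j\}$ with $U_j<V_j$. On $\{0\le u_j<v_j\le1,\ j=1,2\}$, the density of $(U_1,V_1,U_2,V_2)$ lies between two positive multiples of $\kappa_1(v_1-u_1)\kappa_2(v_2-u_2)$. For each $j$, either $\kappa_j(x)=x^{-\gamma_j}$ with $\gamma_j<1$, or $\kappa_j(x)=1\{x\ge\tau_j\}$ with $0<\tau_j<1/2$ (the separated case).

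Condition A2 says that the inspections cover the window. It allows common visits $Z_1=Z_2=\{U,V\}$ with a density bounded below on $\{u<v\}$: select $(U,V)$ or $(V,U)$ at random. Condition A4 implies A2, because selecting each $C_j$ at random from $Z_j$ gives a density at least a multiple of $\prod_j\int_0^{1/2}\kappa_j$.

For $s\ge2$, conditions C1–C3 of WZZ imply A1, and they imply A3 for $l\ge s$. Their condition C4 implies the separated case of A4 when their minimal gap is less than half of each window length. Their distance is then at most a constant times $d$. For $s<2$, the upper bound in A1 is an assumption that they do not make.

Under A4 define
$$\lambda_j(K)=\begin{cases}1&\text{in the separated case or if }\gamma_j<0,\\ 1+\log K&\text{if }\gamma_j=0,\\ K^{\gamma_j}&\text{if }0<\gamma_j<1.\end{cases}$$
Let $K_n$ be the smallest power of two satisfying
$$K^{2s+2}\ge n\,\lambda_1(K)\lambda_2(K). \tag{3.1}$$

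**Theorem 1.** *Suppose that A1 and A2 hold.*

*(i) $E\,d^2(\hat\theta_n,\theta_0)\le c\,(\log n/n)^{2/3}$.*

*(ii) If A3 holds, then $E\,d^2(\hat\theta_n,\theta_0)\le c\,n^{-s/(s+1)}$.*

*(iii) If A3 holds with $s\ge2$ and A4 holds, then $E\,d^2(\hat\theta_n,\theta_0)\le c\,K_n^{-2s}$.*

**Theorem 2.** *Fix an inspection law satisfying A4. Let $s\ge2$ and $L>9$, and let $M$ exceed the Hölder norms in A3 for the uniform density on $\Omega$. Let $\mathcal F$ be the class of densities satisfying A1 and A3. Then*
$$\inf_{\bar\theta_n}\sup_{f\in\mathcal F}E_f\,d^2(\bar\theta_n,\theta_f)\ge c\,K_n^{-2s},$$
*where the infimum is over all estimators, including those that use the inspection law.*

When $\kappa_1=\kappa_2$ and $s\ge2$, the two theorems give the following minimax rates for $d$.

| Gap between inspections | Minimax rate |
|---|---|
| separated, or $\gamma<0$ | $n^{-s/(2s+2)}$ |
| $\gamma=0$ | $(n\log^2n)^{-s/(2s+2)}$ |
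| $0<\gamma<1$ | $n^{-s/(2s+2-2\gamma)}$ |

The first row confirms that the rate of WZZ is optimal in their model for $s\ge2$. The second row is their model with the minimal gap set to zero. The rates in parts (i) and (ii) of Theorem 1 are familiar from regression (Lin, 2000; Stone, 1982), and we include them to show that one estimator adapts to all these cases. Under A1, part (i) is faster than the rate of WZZ for every $s<2$.

We turn to functionals $\langle\varphi,f\rangle=E\varphi(T)$. The Fisher information in a direction $w\in H$ is
$$I(w)=E\sum_{R\in\mathcal R(Z)}\frac{w[R]^2}{f[R]} .$$
The information bound $\sigma^2(\varphi)$ is the smallest constant such that $\langle\varphi,w\rangle^2\le\sigma^2(\varphi)I(w)$ for all $w\in H$ with $\int w=0$. It is infinite if there is no such constant.

An estimator $t_n$ is *regular* if, for every bounded $w$ with $\int w=0$, the sequence $\sqrt n\{t_n-\langle\varphi,f+w/\sqrt n\rangle\}$ converges in distribution under $f+w/\sqrt n$ to a law that does not depend on $w$. The definition for $\rho$ is analogous.

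**Theorem 3.** *Suppose that A1 holds, let the law of $Z$ be arbitrary, and let $\varphi\in H$.*

*(i) If $\sigma^2(\varphi)<\infty$, then*
$$\sqrt n\,\langle\varphi,\tilde f-f\rangle\to_dN\big(0,\sigma^2(\varphi)\big),\qquad\hat\sigma^2(\varphi)\to_P\sigma^2(\varphi).$$
*The estimator $\langle\varphi,\tilde f\rangle$ is regular, and the limit law of every regular estimator has variance at least $\sigma^2(\varphi)$.*

*(ii) If $\sigma^2(\varphi)=\infty$, there is no regular estimator of $\langle\varphi,f\rangle$.*

Part (ii) and the variance bound are classical (van der Vaart, 1991). The new assertion is that every finite bound is attained, by a single estimator.

**Corollary 1.** *Suppose that A1 and A2 hold. Then $0<\sigma^2(\varphi_\rho)<\infty$,*
$$\sqrt n\{\rho(\hat\theta_n)-\rho(\theta_0)\}\to_dN\big(0,\sigma^2(\varphi_\rho)\big),\qquad\hat\sigma^2(\hat\varphi_\rho)\to_P\sigma^2(\varphi_\rho),$$
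*and $\rho(\hat\theta_n)$ is regular with the smallest limiting variance among regular estimators. If $T_1$ and $T_2$ are independent, then $W_n\to_dN(0,1)$.*

Corollary 1 gives the normality and efficiency conclusions of Theorems 2 and 3 of WZZ without the condition $s>3$, without separation, and without a joint density for all the inspection times. The density $f$ may be discontinuous.

## 4. Computation of the Estimator

Step 1 is a finite-dimensional concave maximization over a convex set, and Step 3 consists of least squares fits. Step 2 is one linear system per block.

List the cells of all subjects in the block as $R_1^*,\dots,R_q^*$, with multiplicity; under A4, $q=9N$. Let $\delta_j$ indicate whether $R_j^*$ is the observed cell of its subject. Put $G=(|R_j^*\cap R_k^*|)_{j,k}$ and $D=\mathrm{diag}(g[R_j^*])$. Substitution in (2.2) gives
$$\tilde f_b=g+\sum_j\alpha_j1_{R_j^*},\qquad(G+D)\boldsymbol\alpha=\boldsymbol\delta-D\mathbf 1 .$$
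The matrix $G+D$ is positive definite. With $\boldsymbol\varphi=(\varphi[R_j^*])_j$, the Woodbury identity gives
$$\langle\varphi,B_b^{-1}\varphi\rangle=\|\varphi\|^2-\boldsymbol\varphi^{\top}(G+D)^{-1}\boldsymbol\varphi .$$
Thus one matrix factorization per block yields both the correction and the standard errors.

## 5. Concluding remarks

WZZ ask about inference for the correlation coefficient. The data identify it for the window-restricted times $1-a(T_j)$. Since $a(t)^2=\int_0^12(1-x)1\{t\le x\}\,dx$, Lemma 5(a) below shows that the five moments involved have finite information bounds under A1 and A2. The delta method, used as for Corollary 1, then shows that the plug-in estimator based on $\tilde f$ is asymptotically normal and efficient.

The estimate $\hat\theta_n$ need not be a distribution function. Projecting it on the closed convex subset of $L_2(\mu)$ generated by probability distributions cannot increase its error, so Theorem 1 also holds after this projection. Corollary 1 concerns the unprojected estimate.

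We have not treated densities that vanish or are unbounded, or the exact minimax rate for $s<2$. The finite-sample performance of the procedure remains to be studied.

## Supplementary Material

Condition A1 is assumed throughout. It implies $L\ge9$ and $I(w)\le L\|w\|^2$. We write $P$ for the law of $X$.

### S1. Technical lemmas

For a density $h$ put $\delta(h)=E\sum_{R\in\mathcal R(Z)}|h[R]-f[R]|$, the expectation being over $Z$ only.

**Lemma 1.** *$E\hat L^2\le c$, $\Pr(\hat L>L+1)\to0$, and $\delta(g)\to_P0$.*

*Proof.* If $L_m<L$, then $\hat L\le L$. So assume $L_m\ge L$, which holds for all large $m$. Let
$$\ell_h(X)=1\{\nu(Z)\le L_m\}\log(h[R]/|R|),\qquad\Delta=\sup_h|(\mathbb P_m-P)\ell_h|,$$
where $\mathbb P_m$ is the empirical law of the pilot sample and $h$ ranges over densities between $1/L_m$ and $L_m$.

We have $\ell_h=\log(1+\langle h-1,k_X\rangle)$, where $k_X=1\{\nu(Z)\le L_m\}1_R/|R|$. On the relevant range, $x\mapsto\log(1+x)$ is $L_m$-Lipschitz and vanishes at zero. Also $\|h-1\|\le3L_m$, and
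$$E\|k_X\|^2=E\Big[1\{\nu(Z)\le L_m\}\sum_{R\in\mathcal R(Z)}\frac{f[R]}{|R|}\Big]\le LL_m .$$
Let $\epsilon_i$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\Delta\le4L_mE\sup_h\Big|\Big\langle h-1,\frac1m\sum_{i\le m}\epsilon_ik_{X_i}\Big\rangle\Big|\le cL_m^3m^{-1/2}.$$

Comparing $(g,\hat L)$ with $(f,L)$ in (2.1) yields
$$P(\ell_f-\ell_g)+m^{-1/4}\hat L\le2\Delta+m^{-1/4}L .$$
The first term is an average of Kullback–Leibler divergences and is nonnegative. Hence it tends to zero in probability, and $\Pr(\hat L>L+1)\le cL_m^3m^{-1/4}$. It follows that $E\hat L^2\le(L+1)^2+cL_m^5m^{-1/4}\le c$. Finally, Pinsker's inequality gives
$$\delta(g)\le\{2P(\ell_f-\ell_g)\}^{1/2}+2\Pr\{\nu(Z)>L_m\}\to_P0.\qquad\square$$

Let $Q(\varphi)\in[0,\infty]$ be the smallest constant such that $\langle\varphi,w\rangle^2\le Q(\varphi)I(w)$ for *all* $w\in H$. Equivalently,
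$$Q(\varphi)=\sup_{w\in H}\{2\langle\varphi,w\rangle-I(w)\}. \tag{S.1}$$
We identify a function $\psi(Z,R)$ with the random element $\psi(Z,\cdot)$ of $H$ that equals $\psi(Z,R)$ on each cell $R$.

**Lemma 2.** *$Q(\varphi)=\sigma^2(\varphi)+\langle\varphi,f\rangle^2$. If this is finite, there is $\psi=\psi_\varphi\in L_2(P)$, linear in $\varphi$, such that*
$$E\psi(X)^2=Q(\varphi),\qquad E\psi(Z,\cdot)=\varphi\ \text{ in }H,\qquad\langle\psi(Z,\cdot),f\rangle=\langle\varphi,f\rangle\ \text{ a.s.}$$

*Proof.* Write $w=w_0+\alpha f$ with $\int w_0=0$. Then $I(w)=I(w_0)+\alpha^2$. Maximizing (S.1) separately over $w_0$ and $\alpha$ proves the first claim.

Let $\dot\ell_w(X)=w[R]/f[R]$, so that $E\dot\ell_w^2=I(w)$. If $Q(\varphi)<\infty$, then $\dot\ell_w\mapsto\langle\varphi,w\rangle$ is a well-defined linear functional with squared norm $Q(\varphi)$. Let $\psi$ be its Riesz representer in the closure of $\{\dot\ell_w:w\in H\}$. Then $E\|\psi(Z,\cdot)\|^2\le LQ(\varphi)$, and
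$$\langle\varphi,w\rangle=E(\psi\dot\ell_w)=E\langle\psi(Z,\cdot),w\rangle\qquad(w\in H). \tag{S.2}$$
Each $E(\dot\ell_w\mid Z)=\int w$ is nonrandom. Hence $E(\psi\mid Z)=\langle\psi(Z,\cdot),f\rangle$ is almost surely constant, and (S.2) with $w=f$ identifies the constant. $\square$

For the next two lemmas fix a block, number its subjects $1,\dots,N$, and write $B=B_b$. For $y=(y_1,\dots,y_N)$, with $y_i\in H$ constant on the cells of $Z_i$, define
$$J(y)=\frac1N\sum_i\langle y_i^2,g\rangle+N\|\varphi-\bar y\|^2,\qquad\bar y=\frac1N\sum_iy_i .$$
Put $\zeta=NB^{-1}\varphi$, $y_i^*=P_i\zeta$ and $J^*=N\langle\varphi,B^{-1}\varphi\rangle$.

**Lemma 3.** *For every such $y$,*
$$J(y)=J^*+\frac1N\sum_i\langle(y_i-y_i^*)^2,g\rangle+N\|\bar y-\bar y^*\|^2 . \tag{S.3}$$
*Moreover,*
$$\langle\varphi,\tilde f_b-f\rangle=\frac1N\sum_i\{y_i^*(R_i)-\langle y_i^*,f\rangle\}-\langle\varphi-\bar y^*,f-g\rangle, \tag{S.4}$$
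*where $y_i^*(R_i)$ is the value of $y_i^*$ on $R_i$, and*
$$E\{\langle\varphi,\tilde f_b-f\rangle^2\mid\text{pilot}\}\le2(L\hat L)^2\,Q(\varphi)/N . \tag{S.5}$$

*Proof.* The equation $B\zeta=N\varphi$ says that $\varphi-\bar y^*=\zeta/N$. If $z_i$ is constant on the cells of $Z_i$, then $\langle y_i^*z_i,g\rangle=\langle\zeta,z_i\rangle$. The linear terms in the expansion of $J(y^*+z)$ therefore cancel. The same identity gives $J(y^*)=\langle\zeta,\bar y^*\rangle+\|\zeta\|^2/N=\langle\zeta,\varphi\rangle=J^*$. This proves (S.3).

Let $\xi_i=1_{R_i}/g[R_i]-P_if$. Since $P_ig=1$, the sum in (2.2) equals $\sum_i\xi_i+(B-\mathrm{Id})(f-g)$. Thus
$$\tilde f_b-f=B^{-1}\Big\{\sum_i\xi_i-(f-g)\Big\}.$$
Taking the inner product with $\varphi$ gives (S.4).

Given the pilot and the $Z_i$, the summands in (S.4) are independent and centered. We have $f\le L\hat Lg$ and $\|f-g\|^2\le L+\hat L\le L\hat L$. The conditional second moment of (S.4) is therefore at most
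$$\frac1{N^2}\sum_i\langle y_i^{*2},f\rangle+\|\varphi-\bar y^*\|^2\|f-g\|^2\le L\hat L\,J^*/N .$$
For (S.5) we may assume $Q(\varphi)<\infty$. Take $y_i=\psi(Z_i,\cdot)$, which are independent with mean $\varphi$. By (S.3),
$$E(J^*\mid\text{pilot})\le E\langle\psi(Z,\cdot)^2,g\rangle+E\|\psi(Z,\cdot)\|^2\le(L\hat L+L)Q(\varphi),$$
where $g$ is held fixed on the right. This proves (S.5). $\square$

**Lemma 4.** *If $Q(\varphi)<\infty$, then $J^*\to_PQ(\varphi)$ and*
$$\langle\varphi,\tilde f_b-f\rangle=\frac1N\sum_i\{\psi(X_i)-\langle\varphi,f\rangle\}+o_P(N^{-1/2}).$$

*Proof.* The pilot is independent of the block. By Lemma 1, it suffices to prove the claims for every deterministic sequence of pilots $g=g_n$ with $1/(L+1)\le g\le L+1$ and $\delta(g)\to0$. Write $Y_i=\psi(Z_i,\cdot)$.

*Lower bound for $J^*$.* The ratio $r_n(X)=g[R]/f[R]$ is bounded above and away from zero, and $E|r_n-1|=\delta(g)\to0$. By dominated convergence, $E(\psi^2|r_n-1|)\to0$ and $E(\dot\ell_w^2|r_n^{-1}-1|)\to0$ for each fixed $w\in H$. Together with the law of large numbers, this gives
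$$\frac1N\sum_i\langle Y_i^2,g\rangle\to_PQ(\varphi),\qquad\frac1N\langle w,Bw\rangle\to_PI(w). \tag{S.6}$$
Since $J^*\ge2\langle\varphi,w\rangle-\langle w,Bw\rangle/N$ for every $w$, (S.1) implies
$$J^*\ge Q(\varphi)-o_P(1). \tag{S.7}$$

*Comparison weights.* We post-stratify the $Y_i$, as in survey sampling. Fix $\varepsilon>0$. Simple functions are dense among square-integrable $H$-valued functions of $Z$. Hence there is a finite partition of the range of $Z$ into strata of positive probability such that $Y_i'=E(Y_i\mid\text{stratum of }Z_i)$ satisfies $E\|Y_i-Y_i'\|^2\le\varepsilon$.

With probability tending to one, every stratum is occupied. On that event, let $\omega_i$ be the probability of the stratum of $Z_i$ divided by its empirical frequency, and take $y_i=\omega_iY_i$. Then $\max_i|\omega_i-1|\to_P0$, and $N^{-1}\sum_i\omega_iY_i'=EY_1=\varphi$ exactly. Consequently
$$\sqrt N(\bar y-\varphi)=N^{-1/2}\sum_i\omega_i(Y_i-Y_i')=N^{-1/2}\sum_i(Y_i-Y_i')+o_P(1).$$
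The last step holds because $\omega_i$ is constant on each of finitely many strata, and the normalized sum over each stratum is centered with bounded second moment.

Put $\Xi_N=\|N^{-1/2}\sum_i(Y_i-Y_i')\|^2$, so that $E\Xi_N\le\varepsilon$. We have shown that $N\|\varphi-\bar y\|^2=\Xi_N+o_P(1)$. By (S.6),
$$J(y)=Q(\varphi)+\Xi_N+o_P(1). \tag{S.8}$$

*Conclusion.* By (S.3), (S.7) and (S.8),
$$\frac1N\sum_i\langle(y_i-y_i^*)^2,g\rangle+N\|\bar y-\bar y^*\|^2\le\Xi_N+o_P(1).$$
Also $N^{-1}\sum_i\langle(y_i-Y_i)^2,g\rangle\to_P0$. The triangle inequality now gives
$$\frac1N\sum_i\langle(Y_i-y_i^*)^2,g\rangle+N\|\varphi-\bar y^*\|^2\le4\Xi_N+o_P(1). \tag{S.9}$$
The left side does not depend on $\varepsilon$, so by Markov's inequality it tends to zero in probability. In the same way, $J^*\le J(y)$, (S.7) and (S.8) give $J^*\to_PQ(\varphi)$.

It follows that the last term of (S.4) is $o_P(N^{-1/2})$. Replacing $y_i^*$ by $Y_i$ in the first term causes an error that, given the $Z_i$, is centered with variance at most $N^{-2}\sum_i\langle(Y_i-y_i^*)^2,f\rangle=o_P(N^{-1})$. Finally, $\langle Y_i,f\rangle=\langle\varphi,f\rangle$ by Lemma 2. $\square$

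For $\chi\in L_2(\mu)$ put $\varphi_\chi(t)=\int1\{t_1\le x_1,t_2\le x_2\}\chi(x)\,\mu(dx)$, so that $\langle\chi,\theta_w\rangle_\mu=\langle\varphi_\chi,w\rangle$. We use the same notation in one dimension, and then $\varphi_{\chi_1\otimes\chi_2}=\varphi_{\chi_1}\otimes\varphi_{\chi_2}$.

Every unit vector in $L_2(\mu_1)$ is said to have *level* $1$. A unit vector has level $K\in\{2,4,\dots\}$ if it is supported on a dyadic subinterval of $[0,1]$ of length $1/K$ and has integral zero.

**Lemma 5.** *(a) Under A2, $Q(\varphi_\chi)\le c\|\chi\|_\mu^2$ for all $\chi\in L_2(\mu)$.*

*(b) Under A4, if $\chi_1$ and $\chi_2$ have levels $K'$ and $K''$, then*
$$Q(\varphi_{\chi_1\otimes\chi_2})\le\frac{c}{\lambda_1(K')\lambda_2(K'')}.$$

*Proof.* (a) If $A$ is a union of cells, the Cauchy–Schwarz inequality gives $w[A]^2\le\sum_Rw[R]^2/f[R]$. Each of $\theta_w(C_1,C_2)$, $\theta_w(C_1,2)$, $\theta_w(2,C_2)$ and $\theta_w(2,2)$ has the form $w[A]$. Taking expectations and using A2 yields $\|\theta_w\|_\mu^2\le cI(w)$, which proves (a).

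(b) Let $E_{u,v}$ be the orthogonal projection of $L_2[-1,2]$ on the functions constant on $[-1,u]$, $(u,v]$ and $(v,2]$. Put
$$\Gamma_j=\iint_{0\le u<v\le1}E_{u,v}\,\kappa_j(v-u)\,du\,dv .$$
The projection on functions constant on the cells of $Z$ is $E_{U_1,V_1}\otimes E_{U_2,V_2}$. Hence A1 and A4 imply
$$c^{-1}\langle w,(\Gamma_1\otimes\Gamma_2)w\rangle\le I(w)\le c\,\langle w,(\Gamma_1\otimes\Gamma_2)w\rangle . \tag{S.10}$$
For $w\in L_2[-1,2]$ and $W(x)=\int_{-1}^xw$,
$$\langle w,\Gamma_jw\rangle=\iint_{0\le u<v\le1}\Big[\frac{W(u)^2}{1+u}+\frac{\{W(v)-W(u)\}^2}{v-u}+\frac{\{W(2)-W(v)\}^2}{2-v}\Big]\kappa_j(v-u)\,du\,dv. \tag{S.11}$$
We claim that, if $\chi$ has level $K$,
$$\Big(\int\chi W\,d\mu_1\Big)^2\le\frac c{\lambda_j(K)}\langle w,\Gamma_jw\rangle . \tag{S.12}$$

Each of $W(u)^2$, $W(v)^2$ and $W(2)^2$ is at most three times the bracket in (S.11). Also $\int_0^x\kappa_j+\int_0^{1-x}\kappa_j\ge\int_0^{1/2}\kappa_j>0$ for $x\in[0,1]$. Thus $\int W^2d\mu_1\le c\langle w,\Gamma_jw\rangle$. This proves (S.12) when $\lambda_j\equiv1$ or $K\le2$.

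Now let $0\le\gamma=\gamma_j<1$ and $K\ge4$. We pool comparisons over all distances, in the spirit of Birgé (1999). Suppose that $\chi$ is supported on $A=[x_0-1/K,x_0]\subset[0,1/2]$; the other half of the window is symmetric. Put
$$\Lambda=\int_{1/K}^{1/2}x^{-1-\gamma}\,dx\ge c^{-1}\lambda_j(K).$$
Since $\chi$ has integral zero,
$$\int\chi W\,d\mu_1=\frac1\Lambda\int_{1/K}^{1/2}\!\int_A\chi(u)\{W(u)-W(x_0+x)\}\,x^{-1-\gamma}\,du\,dx .$$
By the Cauchy–Schwarz inequality, its square is at most
$$\frac1\Lambda\int_{1/K}^{1/2}\!\int_A\{W(x_0+x)-W(u)\}^2x^{-1-\gamma}\,du\,dx .$$
With $v=x_0+x$ we have $v\le1$ and $x\le v-u\le2x$. Hence $x^{-1-\gamma}\le4\kappa_j(v-u)/(v-u)$, and (S.12) follows from the middle term in (S.11).

Inequality (S.12) says that the rank-one operator $w\mapsto\langle\varphi_\chi,w\rangle\varphi_\chi$ is at most $c\Gamma_j/\lambda_j(K)$. Tensor products preserve inequalities between positive semidefinite operators. Taking the tensor product over $j=1,2$ and using (S.10) proves (b). $\square$

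### S2. Proofs of the theorems

**Proof of Theorem 1.** By (S.5) and Lemma 1, for each fixed $\chi\in L_2(\mu)$,
$$E\langle\chi,\tilde\theta_b-\theta_0\rangle_\mu^2\le c\,Q(\varphi_\chi)/n . \tag{S.13}$$

*Selection.* Write $\epsilon_{\mathcal M}=\Pi_{\mathcal M}\tilde\theta_1-\theta_0$ and $\eta=\tilde\theta_2-\theta_0$. Fix a candidate $\mathcal M$. For each candidate $\mathcal M'$, let $\chi_{\mathcal M'}$ be the unit vector in the direction of $\epsilon_{\mathcal M'}-\epsilon_{\mathcal M}$, or zero if this difference vanishes. Put $\Upsilon=\max_{\mathcal M'}|\langle\chi_{\mathcal M'},\eta\rangle_\mu|$. The definition of $\mathcal M_1$ gives
$$\|\epsilon_{\mathcal M_1}\|_\mu^2-\|\epsilon_{\mathcal M}\|_\mu^2\le2\langle\epsilon_{\mathcal M_1}-\epsilon_{\mathcal M},\eta\rangle_\mu\le2\Upsilon\big(\|\epsilon_{\mathcal M_1}\|_\mu+\|\epsilon_{\mathcal M}\|_\mu\big),$$
so $\|\epsilon_{\mathcal M_1}\|_\mu\le\|\epsilon_{\mathcal M}\|_\mu+2\Upsilon$.

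The vectors $\chi_{\mathcal M'}$ depend only on the pilot and the first block, and there are $O(\log n)$ of them. Conditioning on these data and applying (S.5), Lemma 5(a) and Lemma 1 gives $E\Upsilon^2\le c\log n/n$. The second block is symmetric. Hence, for every candidate $\mathcal M$,
$$E\,d^2(\hat\theta_n,\theta_0)\le2\|\theta_0-\Pi_{\mathcal M}\theta_0\|_\mu^2+2E\|\Pi_{\mathcal M}(\tilde\theta_1-\theta_0)\|_\mu^2+c\frac{\log n}n . \tag{S.14}$$
By (S.13) and Lemma 5(a), the middle term is at most $c\dim(\mathcal M)/n$.

*Part (i).* The $e_k$, $k\ge-1$, form an orthonormal basis of $L_2(\mu_1)$. We have $\varphi_{e_{-1}}=1$, $\varphi_{e_0}=a$, and
$$\varphi_{e_k}(t)=-\frac{\sqrt2\sin(\pi kt)}{\pi k}1_{[0,1]}(t)\qquad(k\ge1).$$
By Bessel's inequality, $w\mapsto(\bar k\langle\varphi_{e_k},w\rangle)_k$ is bounded from $L_2[-1,2]$ to $\ell_2$. So is its tensor square, and therefore
$$\sum_{j,k}(\bar j\bar k)^2\langle e_j\otimes e_k,\theta_0\rangle_\mu^2\le c\|f\|^2\le c .$$
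For $\mathcal M=\mathcal C_K$, the first term in (S.14) is thus at most $cK^{-2}$, while $\dim\mathcal C_K\le cK(1+\log K)$. Take $K$ of order $(n/\log n)^{1/3}$.

*Part (ii).* A function on $[0,1]$ with Hölder norm $M$ of order $s\le l$ is within $cMK^{-s}$, uniformly, of a spline of order $l$ on $K$ equal intervals (de Boor, 2001, Chapter XII). Let $\Pi$ be the projection on $\mathcal S_K$. Apply this bound in each variable, using
$$\mathrm{Id}-\Pi\otimes\Pi=(\mathrm{Id}-\Pi)\otimes\mathrm{Id}+\Pi\otimes(\mathrm{Id}-\Pi).$$
For $\mathcal M=\mathcal S_K\otimes\mathcal S_K$, the first term in (S.14) is then at most $cK^{-2s}$, and $\dim\mathcal M\le cK^2$. Take $K$ of order $n^{1/(2s+2)}$.

*Part (iii).* Let $\mathcal P_K\supset\mathcal S_K$ consist of the functions that are polynomials of degree less than $l$ on each of the $K$ intervals, with an arbitrary value at $2$. We use the orthonormal basis of $\mathcal P_K$ obtained as in Alpert (1993). Start with $l+1$ functions spanning $\mathcal P_1$. For each dyadic interval of length $2^{-i}>1/K$, add $l$ functions that are supported on it, polynomial on its two halves, and orthogonal to the polynomials of degree less than $l$ on it. These functions have level $2^i$.

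Sum (S.13) over the product basis of $\mathcal P_K\otimes\mathcal P_K$ and use Lemma 5(b). For $\mathcal M=\mathcal S_K\otimes\mathcal S_K$ this gives
$$E\|\Pi_{\mathcal M}(\tilde\theta_1-\theta_0)\|_\mu^2\le\frac cn\prod_{j=1}^2\Big\{1+\sum_{i\ge0:\,2^i<K}\frac{2^i}{\lambda_j(2^i)}\Big\}\le\frac{cK^2}{n\lambda_1(K)\lambda_2(K)},$$
where the last step uses $\gamma_j<1$.

Since $s\ge2$ and $\lambda_j(K)\le K$, we have $2\le K_n\le n$, so we may take $K=K_n$. Because $K_n/2$ violates (3.1) and the $\lambda_j$ are nondecreasing, the last display is at most $cK_n^{-2s}$. The first term in (S.14) has the same bound. Finally, $\gamma_j<1$ implies $K_n^{-2s}\ge c^{-1}n^{-\alpha}$ for some $\alpha<1$, so the term $\log n/n$ is absorbed. $\square$

**Proof of Theorem 2.** Let $K=K_n$, and fix a nonzero smooth function $\Phi$ with compact support in $(0,1)$. For $0\le k<K$ put $\Phi_k(t)=\Phi(Kt-k)$ and $w_k=\Phi_k'$. For $\epsilon\in\{0,1\}^{K\times K}$ define
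$$f_\epsilon=\frac19+\eta K^{-s}\sum_{i,k}\epsilon_{ik}\,w_i\otimes w_k ,$$
where $\eta>0$ is a constant.

The perturbation integrates to zero in each variable and is bounded by $c\eta K^{2-s}\le c\eta$. It changes the joint distribution function by $\eta K^{-s}\sum\epsilon_{ik}\Phi_i\otimes\Phi_k$, whose Hölder norm of order $s$ is at most $c\eta$ because the supports are disjoint. Hence all $f_\epsilon$ lie in $\mathcal F$ if $\eta$ is small enough.

We have $\int\Phi_k^2\le c/K$ and $\int\{\Phi_k(u+x)-\Phi_k(u)\}^2du\le cK^{-1}\min(1,K^2x^2)$. By (S.11),
$$\langle w_k,\Gamma_jw_k\rangle\le\frac cK\Big\{1+\int_0^1\min(1,K^2x^2)\frac{\kappa_j(x)}x\,dx\Big\}\le\frac{c\lambda_j(K)}K .$$

Suppose that $\epsilon$ and $\epsilon'$ differ in one coordinate. The chi-square divergence of the law of $X$ under $f_{\epsilon'}$ from that under $f_\epsilon$ is $I(f_{\epsilon'}-f_\epsilon)$, evaluated at $f=f_\epsilon$. By (S.10) and (3.1), the Kullback–Leibler divergence for $n$ observations is at most
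$$c\,\eta^2\,nK^{-2s-2}\lambda_1(K)\lambda_2(K)\le c\eta^2 .$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if neighbouring vertices of a $q$-dimensional cube have divergence at most $\alpha$, then every estimator of the vertex has maximal expected Hamming error at least $qe^{-\alpha}/4$. Here $q=K^2$, and $d^2(\theta_{f_\epsilon},\theta_{f_{\epsilon'}})$ equals $\eta^2K^{-2s-2}(\int\Phi^2)^2$ times the Hamming distance for all pairs of vertices. Replacing $\bar\theta_n$ by a nearest $\theta_{f_\epsilon}$ at most doubles its error. The maximal risk is therefore at least $cK^2K^{-2s-2}=cK_n^{-2s}$. $\square$

**Proof of Theorem 3.** Suppose that $\sigma^2(\varphi)<\infty$, and put $\tilde\psi=\psi_\varphi-\langle\varphi,f\rangle$. By Lemma 2, $\tilde\psi$ has mean zero and variance $\sigma^2(\varphi)$. Averaging Lemma 4 over the two blocks and using $m/n\to0$ gives
$$\sqrt n\,\langle\varphi,\tilde f-f\rangle=n^{-1/2}\sum_{i=1}^n\tilde\psi(X_i)+o_P(1), \tag{S.15}$$
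which proves asymptotic normality.

On a finite-dimensional subspace of $\{Q<\infty\}$, Lemma 4 and polarization show that the matrix of the quadratic form $N\langle\cdot,B_b^{-1}\cdot\rangle$ converges in probability to that of $Q$. Apply this to the span of $\varphi$ and $1$, noting that $Q(1)=1$. We obtain $\hat\sigma^2(\varphi)\to_PQ(\varphi-\langle\varphi,f\rangle)=\sigma^2(\varphi)$.

Let $w$ be bounded with $\int w=0$. Then $\dot\ell_w$ is bounded and centered, and the log likelihood ratio of $f+w/\sqrt n$ to $f$ is
$$\sum_i\log\{1+\dot\ell_w(X_i)/\sqrt n\}=n^{-1/2}\sum_i\dot\ell_w(X_i)-I(w)/2+o_P(1).$$
By (S.2), $E(\tilde\psi\dot\ell_w)=\langle\varphi,w\rangle$. Le Cam's third lemma and (S.15) now give regularity.

Finally, let $\varphi\in H$ be arbitrary, and suppose that a regular estimator has limit law $\mathcal L$. Let $w$ be bounded with $\int w=0$. If $I(w)=0$, the law of the data is constant along $f+tw$. Then $\langle\varphi,w\rangle=0$, since otherwise $\mathcal L$ would be invariant under a nonzero shift. If $I(w)>0$, the convolution theorem (van der Vaart, 1998, Theorem 8.8) shows that $\mathcal L$ is the convolution of $N(0,\langle\varphi,w\rangle^2/I(w))$ with a probability law.

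Such $w$ are dense among the elements of $H$ with integral zero, and $I$ is continuous. The supremum of these normal variances is therefore $\sigma^2(\varphi)$, with the empty supremum read as zero. So $\mathcal L$ has variance at least $\sigma^2(\varphi)$. If $\sigma^2(\varphi)=\infty$, then $\mathcal L$ would give probability zero to every bounded interval, which is impossible. $\square$

**Proof of Corollary 1.** The functions $\varphi_1,\varphi_2,\varphi_3$ equal $\varphi_\chi$ for $\chi=e_0\otimes e_{-1}$, $e_{-1}\otimes e_0$ and $e_0\otimes e_0$. By Lemma 5(a), $Q$ is finite on their span. By (2.3) and Theorem 3,
$$\rho(\hat\theta_n)-\rho(\theta_0)=\langle\varphi_\rho,\tilde f-f\rangle-(\hat\beta_1-\beta_1)(\hat\beta_2-\beta_2)=\langle\varphi_\rho,\tilde f-f\rangle+O_P(n^{-1}).$$
Similarly, $\rho(\theta_{f+w/\sqrt n})=\rho(\theta_0)+\langle\varphi_\rho,w\rangle/\sqrt n+O(n^{-1})$. Normality, regularity and efficiency therefore follow from the proof of Theorem 3 with $\varphi=\varphi_\rho$.

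The polarization argument, applied to the span of $1,\varphi_1,\varphi_2,\varphi_3$, gives consistency of $\hat\sigma^2(\hat\varphi_\rho)$. The function $\varphi_\rho=(a-\beta_1)\otimes(a-\beta_2)-\beta_1\beta_2$ is not constant. Hence $\langle\varphi_\rho,w\rangle\ne0$ for some $w\in H$ with $\int w=0$, and $\sigma^2(\varphi_\rho)>0$. Slutsky's lemma gives the limit of $W_n$. $\square$

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis 24*, 246–262.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics 8*, 285–298.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. New York: Springer.

Deng, D. and H.-B. Fang (2009). On nonparametric maximum likelihood estimations of multivariate distribution function based on interval-censored data. *Communications in Statistics – Theory and Methods 38*, 54–74.

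Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*, 238–270.

Gao, F. and J. A. Wellner (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics 7*, 364–380.

Geskus, R. and P. Groeneboom (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Annals of Statistics 27*, 627–674.

Groeneboom, P. (2013). The bivariate current status model. *Electronic Journal of Statistics 7*, 1783–1805.

Groeneboom, P. and T. Ketelaars (2011). Estimators for the interval censoring problem. *Electronic Journal of Statistics 5*, 1797–1845.

Hirshberg, D. A., A. Maleki, and J. R. Zubizarreta (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics 49*, 3206–3227.

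Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Berlin: Springer.

Lin, Y. (2000). Tensor product space ANOVA models. *Annals of Statistics 28*, 734–755.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics 19*, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, Y. and Y. Zhang (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Annals of Statistics 40*, 1609–1636.

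Wu, Y., Y. Zhang, and J. Zhou (2022). A spline-based nonparametric analysis for interval-censored bivariate survival data. *Statistica Sinica 32*, 1541–1562.

Yu, S., Q. Yu, and G. Y. C. Wong (2006). Consistency of the generalized MLE of a joint distribution function with multivariate interval-censored data. *Journal of Multivariate Analysis 97*, 720–732.
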